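# Optimal Rate Acceleration for Structured Prediction by Localized Refitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured prediction problems are commonly solved by estimating a conditional mean and decoding it. Under a margin condition of exponent $\alpha$, Cabannes, Bach and Rudi showed that a regression error $\varepsilon$ yields an excess risk $\varepsilon^{1+\alpha}$, provided that the outputs are finitely many and that the estimate concentrates exponentially at every input. We remove both requirements. By refitting the regression where the decision is still ambiguous, we bound the excess risk by a single integral, valid for general output spaces, margin profiles and regression guarantees. We prove that no procedure can improve on this integral, up to universal constants and a rescaling of the margin. In particular, a distribution-free root mean squared error $\varepsilon=n^{-\gamma}$, with $\gamma<1/2$, is raised to the power $\min\{\frac{1+\alpha}{1+\alpha\gamma},2\}$. This beats the power $\frac{2(1+\alpha)}{2+\alpha}$ given by calibration inequalities for every $\alpha>0$. For multiple kernel least squares, the resulting rate is minimax optimal when $\alpha<2$, and the plain plug-in rule misses it whatever its regularization parameter.

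## 1. Introduction

Many learning tasks ask for a label, a ranking or a set, whereas our most convenient algorithms predict vectors. Surrogate methods bridge this gap by solving a regression problem and decoding its solution. This raises a basic question: given a guarantee on the regression, what is the best guarantee one can obtain on the original task?

The answer depends on how often the decision is ambiguous, which is measured by a margin exponent $\alpha$. Two answers are known.

1. If the estimate concentrates exponentially at scale $\varepsilon$ at every input, the excess risk is $O(\varepsilon^{1+\alpha})$. For finite output spaces, this is the main theorem of Cabannes, Bach and Rudi (2021), on rates under low-density separation.
2. If the estimate has $L^2$ error $\varepsilon$, the excess risk is $O(\varepsilon^{2(1+\alpha)/(2+\alpha)})$.

Pointwise concentration usually requires conditions on the input distribution, and is rarely available for nonlinear estimators. Most methods are therefore left with the second answer. Yet their guarantees often hold for every input distribution, so they can be asked to focus on a region. In this work, we determine how much this ability is worth.

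### 1.1 Contributions

- In Section 2, we describe a regression method by a profile $\Psi(t,\mu)$. It bounds the mass of errors larger than $t$ when the method targets a region of mass $\mu$. We also define, for general output spaces, the mass $M(t)$ of inputs that are ambiguous at precision $t$.
- In Section 3, we prove that the best excess risk obtainable from these hypotheses is
$$\int_0^\infty \Psi\big(t,M(t)\big)\,dt,$$
up to universal constants in front of the integral and inside $M$ (Theorems 2 and 5). The two answers above correspond to the two extreme dependencies of $\Psi$ on $\mu$.
- In Section 4, we turn any distribution-free $L^2$ rate $n^{-\gamma}$ into an excess risk $n^{-\min\{\gamma(1+\alpha)/(1+\alpha\gamma),\,2\gamma\}}$, without knowing $\alpha$ or $\gamma$. A logarithmic factor appears only when the two exponents coincide.
- In Section 5, we improve the exponent for multiple kernel least squares from $\frac{1+\alpha}{4+2\alpha}$ to $\min\{\frac{1+\alpha}{4+\alpha},\frac12\}$. We prove a lower bound for each of these three exponents.

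### 1.2 Related work

**Surrogate framework.** The reduction of structured prediction to mean estimation that we use is due to Ciliberto et al. (2016, 2020). They obtained rates in $n^{-1/4}$ with kernel ridge regression.

**Margin condition.** This condition goes back to Mammen and Tsybakov (1999). The power $1+\alpha$ was derived from pointwise concentration by Audibert and Tsybakov (2007, Lemma 3.1) for classification, by Cabannes et al. (2021) for structured prediction, and by Hu et al. (2022) for contextual linear programs. To our knowledge, the best general conversion of an $L^2$ guarantee has been the power $2(1+\alpha)/(2+\alpha)$ (Bartlett et al., 2006; Audibert and Tsybakov, 2007, Section 5; Nowak-Vila et al., 2019).

For classes with sup-norm entropy $t^{-\varrho}$, Audibert and Tsybakov (2007, Theorem 4.2) obtained the rate $n^{-(1+\alpha)/(2+\alpha+\varrho)}$ by minimizing the 0-1 loss over a net. With $\gamma=1/(2+\varrho)$, this is the first exponent of Section 4. What is new here is that it follows from a regression guarantee alone.

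**Localization.** Our procedure combines several classical devices. Training on a shrinking band around the decision frontier comes from active learning (Balcan et al., 2007; Minsker, 2012; Awasthi et al., 2017). Filtering examples for a black-box learner comes from boosting (Schapire, 1990). Using separate samples at each precision is found in Auer (2002), and our acceptance test resembles that of Lepski (1990). Such analyses typically maintain a confidence set for the target. None is available under our hypotheses, so we track the inputs on which earlier stages have failed.

**Black-box lower bounds.** Hiding a small random set from a reduction is an idea of Kalai and Servedio (2005), also used by Diakonikolas et al. (2021), for boosting with noise. We use a multiscale version of it.

## 2. Structured Prediction with Localized Surrogate Control

In this section, we set up the learning problem and state our hypothesis on the regression method. We then give a calibration inequality and describe the refitting procedure.

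### 2.1 Weighted mean estimation

Let $\rho$ be a distribution on a product $\mathcal X\times\mathcal Y$ of Polish spaces, with marginal $\rho_{\mathcal X}$. Let $\mathcal Z$ be a prediction space and $\ell:\mathcal Z\times\mathcal Y\to\mathbb R$ a loss. The risk of $f:\mathcal X\to\mathcal Z$ is $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$. All maps and algorithms are assumed measurable. Integrals without a differential are taken against $\rho_{\mathcal X}$.

**Assumption 1 (Bilinear loss).** *There are a separable Banach space $\mathcal H$ and maps $\varphi:\mathcal Y\to\mathcal H$, $\psi:\mathcal Z\to\mathcal H^*$ with $\ell(z,y)=\langle\psi(z),\varphi(y)\rangle$, $\|\psi\|\le c_\psi$ and $\mathbb E\|\varphi(Y)\|<\infty$. There is a decoder $D:\mathcal H\to\mathcal Z$ with $D\xi\in\arg\min_z\langle\psi(z),\xi\rangle$.*

With $g^*(x)=\mathbb E[\varphi(Y)\mid X=x]$, the predictor $f^*=D\circ g^*$ is optimal. The excess risk is
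$$\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)=\int\langle\psi(f)-\psi(f^*),g^*\rangle .$$

A *learner* receives a weight $w:\mathcal X\to[0,1]$ and $m$ independent samples from $\rho$, and returns a possibly randomized estimate $\hat g:\mathcal X\to\mathcal H$. A *profile* is a function $\Psi:(0,\infty)\times[0,1]\to[0,1]$ that is nonincreasing in $t$, concave and nondecreasing in $\mu$, and satisfies $\Psi(t,\mu)\le\mu$.

**Assumption 2 (Localized control).** *For each $m\ge1$, there is a profile $\Psi_m$ such that, for every weight $w$ and every $t>0$,*
$$\mathbb E\int w\,\mathbf 1_{\|\hat g-g^*\|>t}\le\Psi_m\Big(t,\int w\Big).\tag{1}$$

**Example 1 (Learners that ignore the weight).** If $\mathbb P(\|\hat g(x)-g^*(x)\|>t)\le p(t)$ for all $x$, with $p\le 1$ nonincreasing, then Eq. (1) holds with $\Psi=\mu\,p(t)$. Cabannes et al. (2021) assume this with $p(t)=\exp(-Lt^2/(1+Bt))$. If we only know that $\mathbb E\int\|\hat g-g^*\|^r\le\varepsilon^r$, then Eq. (1) holds with $\Psi=\min\{\mu,(\varepsilon/t)^r\}$.

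### 2.2 Calibration through ambiguity

We call $W:\mathcal H\times(0,\infty)\to[0,1]$ an *ambiguity function* if

- **(W1)** $W(\xi,t)\le W(\xi',t')$ whenever $\|\xi-\xi'\|+t\le t'$;
- **(W2)** $\|\psi(D\zeta)-\psi(D\zeta')\|\le2c_\psi W(\xi,t)$ for all $\zeta,\zeta'$ in the closed ball $\mathcal B(\xi,t)$.

These conditions do not involve $\rho$. We fix one such function.

**Example 2 (Finite outputs).** Let $F$ be the set of $\xi$ for which the decoding has several minimizers. When $\mathcal Z$ is finite, $D$ is locally constant outside $F$, hence constant on any ball that misses $F$. So $W(\xi,t)=\mathbf 1_{d(\xi,F)\le t}$ is an ambiguity function. In binary classification we take $\ell(z,y)=-zy$ and $W=\mathbf 1_{|\xi|\le t}$, so that $\mathcal E(f)=2\int|g^*|\mathbf 1_{f\ne f^*}$.

**Example 3 (Large and infinite outputs).** For the Hamming loss on $\{\pm1\}^k$, take $\psi(z)=-z/k$ and the sup norm on $\mathcal H=\mathbb R^k$. Then $W(\xi,t)$ can be the fraction of coordinates with $|\xi_i|\le t$. For the cosine loss on the unit sphere of a Hilbert space, $W(\xi,t)=\min\{1,t/\|\xi\|\}$ works.

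**Lemma 1 (Calibration on a ball).** *If $\zeta,\zeta'\in\mathcal B(\xi,t)$, then*
$$\langle\psi(D\zeta)-\psi(D\zeta'),\zeta'\rangle\le2c_\psi W(\xi,t)\|\zeta-\zeta'\|.$$

*Proof.* Since $\langle\psi(D\zeta)-\psi(D\zeta'),\zeta\rangle\le0$, the left side is at most $\langle\psi(D\zeta)-\psi(D\zeta'),\zeta'-\zeta\rangle$. Apply (W2). ∎

### 2.3 Localized refitting

Fix $t_0>0$ and a depth $J$, and let $t_j=4^{-j}t_0$. Split the data into independent blocks of sizes $n_0,\dots,n_J$. Run the learner on block $0$ with weight $w_0=1$, and call its output $\hat g_0=g_0$. Then, for $j=1,\dots,J$:

1. Set $w_j(x)=W(g_{j-1}(x),7t_j)$.
2. Run the learner on block $j$ with weight $w_j$, and call its output $\hat g_j$.
3. Set $g_j(x)=\hat g_j(x)$ if $\|\hat g_j(x)-g_{j-1}(x)\|\le5t_j$, and $g_j(x)=g_{j-1}(x)$ otherwise.

The final predictor is $\hat f=D\circ g_J$.

Geometrically, the test in step 3 keeps all later estimates inside $\mathcal B(g_{j-1}(x),7t_j)$. Once this ball lies in a single decision region, the prediction at $x$ is settled. The learner may then be arbitrarily wrong at $x$ at no cost.

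## 3. Rate acceleration under margin condition

In this section, we bound the excess risk of localized refitting, first for an arbitrary margin profile and then for a polynomial one. We end by showing that these bounds are optimal.

### 3.1 Arbitrary separation

**Assumption 3 (Margin profile).** *There is a nondecreasing $M:(0,\infty)\to[0,1]$ with $M(t_0)=1$ such that $\mathbb E\,W(g^*(X),t)\le M(t)$ for all $t>0$.*

Since $M$ is only an upper bound, $M(t_0)=1$ can always be arranged.

**Theorem 2 (Rates under arbitrary separation).** *Under Assumptions 1, 2 and 3, with $a_j=\Psi_{n_j}(t_j,M(11t_j))$,*
$$\mathbb E\,\mathcal E(\hat f)\le2c_\psi t_JM(t_J)+33c_\psi\sum_{j=0}^Jt_ja_j+2c_\psi\int_{t_0}^\infty\Psi_{n_0}(t,1)\,dt.\tag{2}$$
*In particular, if every call to the learner has profile $\Psi$,*
$$\mathbb E\,\mathcal E(\hat f)\le44c_\psi\int_0^\infty\Psi\big(t,M(44t)\big)\,dt+2c_\psi4^{-J}t_0.\tag{3}$$

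*Proof.* Let $\tau(x)$ be the first $j$ with $\|\hat g_j(x)-g^*(x)\|>t_j$, and $\tau(x)=\infty$ if there is none. We drop $x$ from the notation and record three facts.

- (a) If $j<\tau$, then $g_j=\hat g_j$. This follows by induction, since $\|\hat g_j-\hat g_{j-1}\|\le t_j+t_{j-1}=5t_j$.
- (b) For $j\ge1$, we always have $\|g_J-g_{j-1}\|\le5\sum_{i\ge j}t_i\le7t_j$. Moreover $\|g_j-g_{j-1}\|+7t_{j+1}\le7t_j$, so (W1) gives $w_0\ge w_1\ge\dots\ge w_J$.
- (c) If $\tau\ge j\ge1$, then $\|g_{j-1}-g^*\|\le4t_j$ by (a). Hence $w_j\le W(g^*,11t_j)$ by (W1).

*Cost of the first failure.* Let $e=\langle\psi(\hat f)-\psi(f^*),g^*\rangle$, and apply Lemma 1 in three cases.

- If $\tau=\infty$, then $g_J\in\mathcal B(g^*,t_J)$, so $e\le2c_\psi t_JW(g^*,t_J)$.
- If $\tau=j\ge1$, then $g_J$ and $g^*$ lie in $\mathcal B(g_{j-1},7t_j)$ and are at most $11t_j$ apart. So $e\le22c_\psi t_jw_j$.
- If $\tau=0$, then $e\le2c_\psi(\|\hat g_0-g^*\|+7t_1)\le22c_\psi t_0w_0+2c_\psi(\|\hat g_0-g^*\|-t_0)_+$.

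With $\beta_j=\mathbb E\int w_j\mathbf 1_{\tau=j}$, this gives
$$\mathbb E\,\mathcal E(\hat f)\le2c_\psi t_JM(t_J)+22c_\psi\sum_{j=0}^Jt_j\beta_j+2c_\psi\int_{t_0}^\infty\Psi_{n_0}(t,1)\,dt.$$

*Propagation of failures.* Use (c) on $\{\tau\ge j\}$, and $w_j\le w_i$ on $\{\tau=i\}$ for $i<j$. This yields
$$\mathbb E\int w_j\le M(11t_j)+\sum_{i<j}\beta_i,$$
which also holds for $j=0$ because $M(11t_0)=1$. For $\mu>\nu$, concavity and $\Psi(t,0)=0$ give
$$\Psi(t,\mu)-\Psi(t,\nu)\le(\mu-\nu)\Psi(t,\mu)/\mu\le\mu-\nu.$$
The weight $w_j$ is independent of block $j$. We can therefore apply Eq. (1) conditionally on it, and then Jensen's inequality:
$$\beta_j\le\mathbb E\,\Psi_{n_j}\Big(t_j,\int w_j\Big)\le\Psi_{n_j}\Big(t_j,\mathbb E\int w_j\Big)\le a_j+\sum_{i<j}\beta_i.$$
Multiply by $t_j$ and sum. Since $\sum_{j>i}t_j\le t_i/3$, we get $\sum t_j\beta_j\le\sum t_ja_j+\frac13\sum t_j\beta_j$. So $\sum t_j\beta_j\le\frac32\sum t_ja_j$, which proves Eq. (2).

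Finally, monotonicity gives $t_ja_j\le\frac43\int_{t_j/4}^{t_j}\Psi(t,M(44t))\,dt$, which proves Eq. (3). ∎

**Remark 3 (The pointwise case).** For $\Psi=\mu\,p(t)$, the integrand of Eq. (3) is $p(t)M(44t)$. When this profile comes from a pointwise bound, a single fit suffices. Indeed, with $u=\|\hat g-g^*\|$, Lemma 1 bounds the conditional excess risk of $D\circ\hat g$ by $4c_\psi\int_{u/2}^uW(g^*,2t)\,dt$. Hence
$$\mathbb E\,\mathcal E(D\circ\hat g)\le4c_\psi\int_0^\infty p(t)M(2t)\,dt.$$
For $p(t)=\exp(-Lt^2/(1+Bt))$ and $M(t)\le c_\alpha t^\alpha$, this is $O(L^{-(1+\alpha)/2}+(B/L)^{1+\alpha})$. This is the bound of Cabannes et al. (2021), with $\mathcal Z$ no longer required to be finite.

### 3.2 Low density separation

**Assumption 4 (Low-density separation).** *There are $\alpha>0$ and $c_\alpha\ge1$ such that $\mathbb E\,W(g^*(X),t)\le c_\alpha t^\alpha$ for all $t>0$.*

With the function $W$ of Example 2, this is the condition of Cabannes et al. (2021). From now on, we take $t_0=1$ and
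$$n_j=\big\lceil n/(4h_j^2)\big\rceil,\qquad h_j=\min\{j+1,\,J+1-j\}.\tag{4}$$
When $n\ge30$ and $J\le1+\log_4n$, these blocks use at most $\pi^2n/12+J+1\le n$ samples.

**Theorem 4 (Rates under low-density separation).** *Suppose that Assumptions 1, 2 and 4 hold, with*
$$\Psi_m(t,\mu)\le(\varepsilon_m/t)^r\mu^s,\qquad\varepsilon_m=c_0m^{-\gamma},$$
*for some $r>1$, $s\in[0,1]$, $\gamma\in(0,1]$ and $c_0\ge1$. If $n\ge30$ and $\varepsilon_n\le1/2$, there is a depth $J\le1+\log_4n$ for which*
$$\mathbb E\,\mathcal E(\hat f)\le Cc_\psi\,\varepsilon_n^{\kappa},\qquad\kappa=\min\Big\{\frac{r(1+\alpha)}{r+\alpha(1-s)},\ r\Big\}.\tag{5}$$
*When $\alpha s=r-1$, the bound is multiplied by $\log(1/\varepsilon_n)^{1+2\gamma r}$. The constant $C$ depends only on $\alpha,c_\alpha,r,s,\gamma$.*

The proof is in Appendix A.1. The parameter $s$ measures how well the learner can focus. For $s=0$, we recover the classical power $r(1+\alpha)/(r+\alpha)$. For $s=1$ and $r>1+\alpha$, we get the full power $1+\alpha$, without exponential tails or pointwise control.

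### 3.3 Optimality

A *reduction* is a possibly randomized procedure that knows $\rho_{\mathcal X}$, $M$ and $\Psi$, and sees $n$ labelled samples. It submits $T$ adaptively chosen weights to the learner, observes the functions returned, and outputs a predictor. The integers $n$ and $T$ are arbitrary.

**Theorem 5 (Optimality among all reductions).** *Consider binary classification with uniform inputs on $[0,1)$, and fix any reduction.*

*(i) Let $\Psi$ be any profile, and $M$ any nondecreasing function into $[0,1]$ with $M(1)=1$. There are a distribution satisfying Assumption 3 and a learner with profile $\Psi$ for which the output $f$ satisfies*
$$\mathbb E\,\mathcal E(f)\ge\frac1{384}\int_0^8\Psi\big(t,M(t/8)\big)\,dt.$$

*(ii) Let $\alpha>0$, $r>1$, $s\in[0,1]$ and $\varepsilon\in(0,1]$. There are a distribution satisfying Assumption 4 with $c_\alpha=1$, and a learner with $\int w|\hat g-g^*|^r\le\varepsilon^r(\int w)^s$ for every $w$, for which $\mathbb E\,\mathcal E(f)\ge c\,\varepsilon^\kappa$. Here $\kappa$ is given by Eq. (5), and $c>0$ depends only on $\alpha,r,s$.*

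*Sketch, with details in Appendix A.2.* At each scale $t$, we hide a random set of mass about $\Psi(t,M(t))$ inside the ambiguous region. The learner reveals only as much of it as Eq. (1) requires. A counting argument shows that this is too little to help.

In binary classification, estimates can be clipped to $[-1,1]$, so only $t\le2$ matters in Eq. (3). The last term of Eq. (3) vanishes as the number of calls grows. The upper and lower bounds thus differ only by universal constants.

**Remark 6 (Scope of the lower bound).** The learner in Theorem 5 depends on the distribution. The theorem describes what follows from the hypotheses, and is not a minimax bound over a fixed model. Cabannes et al. (2021) suggested that $L^2$ concentration could replace pointwise concentration. The case $r=2$, $s=0$ shows that $L^2$ control alone cannot give more than the power $2(1+\alpha)/(2+\alpha)$, even if it holds surely.

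## 4. Application to distribution-free regression

In this section, we show that any method whose guarantee does not depend on the input distribution is able to focus. Proofs are in Appendix B.

**Assumption 5 (Distribution-free rate).** *There are $\gamma\in(0,1/2)$, $c_0\ge1$ and a regression method with the following property. For every probability $\nu\ll\rho_{\mathcal X}$ and every $m\ge0$, given $m$ independent samples with $X\sim\nu$ and $Y\sim\rho(\cdot\mid X)$, it returns $\hat g$ with*
$$\mathbb E\|\hat g-g^*\|_{L^2(\nu)}^2\le c_0^2(m+1)^{-2\gamma}.$$

The method need not be linear, nor minimize a squared loss. We turn it into a learner by keeping each sample independently with probability $w(X_i)$, and running it on those kept.

**Lemma 7 (Filtering).** *Under Assumption 5, this learner satisfies Assumption 2 with $\Psi_m(t,\mu)=\min\{\mu,(\varepsilon_m/t)^2\mu^{1-2\gamma}\}$, where $\varepsilon_m=c_0m^{-\gamma}$.*

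The only parameter left is the depth, which we choose by validation. Given $2n$ samples, run localized refitting on the first $n$ for each integer $0\le J\le1+\log_4n$. Let $\tilde f$ be the resulting predictor with the smallest empirical risk on the other $n$. This takes $O(\log^2n)$ calls to the regression method.

**Theorem 8 (Adaptive rates from a distribution-free guarantee).** *Suppose that Assumptions 1, 4 and 5 hold and that $\|\varphi\|\le c_\varphi$. If $n\ge30$ and $\varepsilon_n=c_0n^{-\gamma}\le1/2$, then*
$$\mathbb E\,\mathcal E(\tilde f)\le C\,\varepsilon_n^{\min\left\{\frac{1+\alpha}{1+\alpha\gamma},\,2\right\}}.$$
*When $\alpha=1/(1-2\gamma)$, the bound is multiplied by $(\log n)^{1+4\gamma}$. The constant $C$ depends only on $\alpha,c_\alpha,\gamma,c_\psi,c_\varphi$.*

Both terms of the minimum strictly exceed $2(1+\alpha)/(2+\alpha)$, since $\gamma<1/2$.

**Example 4 (Hölder regularity).** Take the usual rate $\gamma=\beta/(2\beta+d)$ for $\beta$-Hölder functions on $[0,1]^d$. For $\alpha<1+2\beta/d$, Theorem 8 gives $n^{-\beta(1+\alpha)/((2+\alpha)\beta+d)}$. This is the rate that Audibert and Tsybakov (2007, Section 4) identified as minimax in classification without a lower bound on the density. For larger $\alpha$, their 0-1 minimization is faster than our bound. By Theorem 5, no reduction relying only on Lemma 7 can match it.

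## 5. Application to multiple kernel least squares

In this section, we show that refitting brings a polynomial gain for a concrete convex estimator. Proofs are in Appendix C.

Let $\mathcal H$ be a Hilbert space and suppose $\|\varphi\|\le1$. Consider $p$ kernels with feature maps $\Phi_l$ into separable Hilbert spaces, with $\|\Phi_l\|\le1$. As in multiple kernel learning (Bach et al., 2004), define for $R\ge1$
$$\mathcal G_R=\Big\{x\mapsto\sum_{l=1}^p\Theta_l\Phi_l(x)\ :\ \sum_{l=1}^p\|\Theta_l\|_{\rm HS}\le R\Big\}.$$
Our regression method is least squares over $\mathcal G_R$. With scalar features and outputs, it is the constrained Lasso. We assume no capacity condition, interpolation inequality or restricted eigenvalue condition. Even for $p=1$, this setting is not covered by the polynomial kernel rates of Cabannes et al. (2021), which need a source exponent strictly above the interpolation exponent.

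**Lemma 9 (Regression rate).** *If $g^*\in\mathcal G_R$, Assumption 5 holds with $\gamma=1/4$ and $c_0=CR(\log2p)^{1/4}$, for a universal constant $C$.*

This slow rate is standard. Combined with Theorem 8, it gives the next result. The case $\varepsilon_n>1/2$ is trivial because the loss is bounded.

**Theorem 10 (Multiple kernel fast rates).** *Under Assumptions 1 and 4, if $g^*\in\mathcal G_R$ and $n\ge30$,*
$$\mathbb E\,\mathcal E(\tilde f)\le C\Big(\frac{R^4\log2p}{n}\Big)^{\min\left\{\frac{1+\alpha}{4+\alpha},\,\frac12\right\}},$$
*with an extra factor $\log^2n$ when $\alpha=2$. The constant $C$ depends only on $\alpha,c_\alpha,c_\psi$.*

For the lower bounds, let $\mathcal P_\alpha(R)$ be the set of binary problems with $g^*\in\mathcal G_R$ and $\mathbb P(|g^*(X)|\le t)\le(4t)^\alpha$ for all $t>0$. On a finite $\mathcal X$, a *solver* takes any convex $Q:\mathbb R^{\mathcal X}\to\mathbb R$ and returns a minimizer of $Q$ over $\mathcal G_R$. This covers empirical risk minimization with any convex loss, weights and labels.

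**Theorem 11 (Multiple kernel lower bounds).** *Let $\alpha>0$. There are three fixed kernels for which (i) and (ii) hold.*

*(i) (Plug-in rule.) There are distributions $\rho_n\in\mathcal P_\alpha(1)$ such that the following holds with probability tending to one. For all $\lambda>0$ simultaneously, every minimizer $g$ of*
$$\tfrac12\sum_{i\le n}(Y_i-g(X_i))^2+\lambda\sum_l\|\Theta_l\|$$
*satisfies $\mathcal E(D\circ g)\ge\frac12n^{-(1+\alpha)/(4+2\alpha)}$.*

*(ii) (All estimators.) Every predictor built from $n$ samples has expected excess risk at least $\frac1{4e^2}n^{-(1+\alpha)/(4+\alpha)}$ for some distribution in $\mathcal P_\alpha(1)$.*

*(iii) (Convex solvers.) For all $n,T\ge1$, there is a finite $\mathcal X$ such that the following holds with $R=1+\sqrt{2\log(8T)}$. Take any procedure that sees $n$ samples and accesses the kernels only through $T$ calls to a solver. There are three kernels, a solver and a distribution in $\mathcal P_\alpha(R)$ for which its expected excess risk is at least $1/(16\sqrt n)$.*

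The rate of Theorem 10 is therefore minimax optimal in $n$ for $\alpha<2$. For $\alpha\ge2$, it is optimal up to logarithms among procedures making polynomially many solver calls. For $\alpha=1$, refitting achieves $n^{-2/5}$, while no choice of $\lambda$ takes the plug-in rule below $n^{-1/3}$ in the worst case.

## 6. Conclusion

We have characterized the excess risk that can be obtained from a localized regression guarantee and a margin profile. The acceleration of Cabannes et al. (2021) and the classical calibration rate are the two ends of one formula. Distribution-free methods lie strictly between them. Two follow-ups seem natural.

- On the practical side, one would like to reuse the same samples at every stage, which our proof does not allow.
- On the computational side, Theorem 11(iii) leaves open whether a polynomial-time algorithm that inspects the kernels can beat $n^{-1/2}$ for $\alpha>2$ with a logarithmic dependency on $p$.

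## Appendix A. Rate acceleration

### A.1 Proof of Theorem 4

Take $M(t)=\min\{1,c_\alpha t^\alpha\}$, and let $J$ be the smallest integer with $t_J^{1+\alpha}\le\varepsilon_n^\kappa$. Since $\kappa\le1+\alpha$,
$$J\le1+\log_4(1/\varepsilon_n)\le1+\log_4n.$$
The first term of Eq. (2) is at most $2c_\psi c_\alpha\varepsilon_n^\kappa$. By Eq. (4), $\varepsilon_{n_j}\le(2h_j)^{2\gamma}\varepsilon_n$. Since $h_0=1$ and $r>1$, the last term of Eq. (2) is at most $Cc_\psi\varepsilon_n^r\le Cc_\psi\varepsilon_n^\kappa$.

For the middle term, let $\delta=r-1-\alpha s$. Then
$$\sum_{j=0}^Jt_ja_j\le C\varepsilon_n^r\sum_{j=0}^Jh_j^{2\gamma r}t_j^{-\delta}.$$

- If $\delta<0$, then $\kappa=r$. The last sum is bounded by a constant, since $h_j\le j+1$.
- If $\delta=0$, then $\kappa=r$. The last sum is at most $(J+1)^{1+2\gamma r}$.
- If $\delta>0$, then $\kappa=r(1+\alpha)/(1+\alpha+\delta)$. The last sum is at most $Ct_J^{-\delta}$, since $h_j\le J+1-j$. Minimality of $J$ gives $t_J\ge\frac14\varepsilon_n^{r/(1+\alpha+\delta)}$, so $\varepsilon_n^rt_J^{-\delta}\le4^\delta\varepsilon_n^\kappa$. ∎

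### A.2 Proof of Theorem 5

Write $t_j=4^{-j}$, $M_j=M(t_j)$ and $b_j=\Psi(2t_j,M_j)\le M_j$. Call a finite nonempty set $S\subset\{0,1,\dots\}$ *admissible* if $b_j>0$ on $S$, and $b_k\ge2b_j$ for all $j<k$ in $S$. We first show that, for any admissible $S$, some instance forces
$$\mathbb E\,\mathcal E(f)\ge\Sigma/32,\qquad\Sigma=\sum_{j\in S}t_jb_j.\tag{6}$$

**The distribution.** For $j\in S$, let $\pi_j=b_j/(4M_j)\le1/4$. These numbers at least double along $S$, so they sum to at most $1/2$. Cut $[0,1)$ into $N$ equal cells, and let $I_j$ be the union of the first $\lfloor NM_j\rfloor$ cells. We take $N$ large enough that $I_j$ has length at least $M_j/2$ for all $j\in S$. Define
$$\bar g(x)=\min\big(\{1\}\cup\{t_j:j\in S,\ x\in I_j\}\big).$$
Independently, each cell receives at most one type. It receives type $j\in S$ with probability $\pi_j$ if it lies in $I_j$, and with probability zero otherwise. On a cell of type $j$, set $g^*=\pm t_j$ with an independent fair sign. On untyped cells, set $g^*=\bar g$.

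We always have $|g^*|\ge\bar g$. For $t<1$, the set $\{\bar g\le t\}$ is the union of the nested intervals $I_j$ with $t_j\le t$, so it has mass at most $M(t)$. Assumption 3 therefore holds for every realization. Also, $|g^*-\bar g|\le2t_j$ on cells of type $j$.

**The learner.** Given $w$ with $\mu=\int w$, rank the cells by decreasing $w$-mass, breaking ties by position. The learner returns $g^*$ on the first $K$ cells and $\bar g$ elsewhere. Here $K$ is the least integer for which $\int w\mathbf 1_{|\hat g-g^*|>t}\le\Psi(t,\mu)$ for all $t$. Since $K=N$ works, the learner is well defined and satisfies Eq. (1).

**A fixed query reveals little.** Let $b=\min_{j\in S}b_j$. For a fixed $w$ and $K\ge1$, we claim that
$$\mathbb P(\text{the learner reveals more than }K\text{ cells})\le\frac{4|S|}{Kb^2}.\tag{7}$$
We may assume $\mu>0$. For $k\in S$, let $U_k$ be the $w$-mass of the cells that have rank above $K$ and type at most $k$.

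If $U_k\le\Psi(2t_k,\mu)$ for all $k\in S$, then $K$ cells suffice. Indeed, errors above $t$ occur only on types $j$ with $2t_j>t$. If $k$ is the largest such type, their mass is at most $U_k\le\Psi(2t_k,\mu)\le\Psi(t,\mu)$.

Both $\pi_j$ and $b_j$ at least double along $S$. Hence
$$\mathbb EU_k\le\sum_{j\in S,\,j\le k}\min\{\pi_j\mu,\,b_j/4\}\le\tfrac12b_k\min\{\mu/M_k,1\}\le\tfrac12\Psi(2t_k,\mu),$$
where the last step uses concavity and monotonicity in $\mu$. The same properties give $\Psi(2t_k,\mu)\ge\mu b$. Each cell of rank above $K$ has $w$-mass at most $\mu/K$, so $\operatorname{Var}U_k\le\mu^2/K$. Chebyshev's inequality and a union bound give Eq. (7).

**Adaptive queries.** Condition on the sample inputs and on the internal randomness of the reduction, which are independent of $g^*$. Define integers, not depending on $N$, by
$$L_1=2^n,\qquad K_i=\lceil16T|S|L_i/b^2\rceil,\qquad L_{i+1}=L_i(2|S|+1)^{K_i}.$$
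A history consists of a vector of $n$ labels followed by a sequence of answers. Call it *short* if, for each $i$, the $i$-th answer satisfies two conditions:

- it equals $\bar g$ outside the $K_i$ top-ranked cells of the $i$-th query;
- on each of these cells, it equals $\bar g$ or one of the constants $\pm t_j$, $j\in S$.

The set of short histories does not depend on $g^*$, and at most $L_i$ of them have $i-1$ answers. Apply Eq. (7) with $K=K_i$ to the query following each of these, for all $i\le T$. With probability at least $3/4$, none of these queries reveals more than its allotted $K_i$ cells. By induction, the actual history is then short. So the output belongs to a list of at most $L_{T+1}$ classifiers that does not depend on $g^*$.

For a fixed classifier, the excess risk is a sum of $N$ independent terms in $[0,2/N]$, so its variance is at most $1/N$. Because the signs are fair, its mean is at least $\sum_{j\in S}(M_j/2)\pi_jt_j=\Sigma/8$. Take $N\ge1024L_{T+1}/\Sigma^2$. By Chebyshev's inequality, with probability at least $3/4$, every classifier in the list has excess risk at least $\Sigma/16$.

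Thus $\mathcal E(f)\ge\Sigma/16$ with probability at least $1/2$. Eq. (6) holds on average over $g^*$, and hence for one realization.

**Proof of (i).** Let $A=\sum_{j\ge0}t_jb_j$. On $(2t_j,8t_j]$, we have $\Psi(t,M(t/8))\le b_j$. So the integral is at most $6A$, and we may assume $A>0$.

Choose $J$ with $\sum_{j\le J}t_jb_j\ge5A/6$. Scan $j=0,\dots,J$. Keep the first index with $b_j>0$, and then every index whose $b_j$ is at least twice the last one kept. The resulting set $S$ is admissible. The indices discarded between a kept index $i$ and the next one contribute at most $2t_ib_i/3$. So $5A/6\le5\Sigma/3$, and the integral is at most $12\Sigma$. Eq. (6) concludes.

**Proof of (ii).** Take $M=\min\{1,t^\alpha\}$, $\Psi=\min\{\mu,(\varepsilon/t)^r\mu^s\}$ and $S=\{j\}$. The error $|\hat g-g^*|$ takes only the values $0$ and $2t_j$. Letting $t\uparrow2t_j$ in the learner's guarantee gives $\int w|\hat g-g^*|^r\le\varepsilon^r\mu^s$.

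With $\delta=r-1-\alpha s$, we have $\Sigma=\min\{t_j^{1+\alpha},2^{-r}\varepsilon^rt_j^{-\delta}\}$. If $\delta\le0$, choose $j=0$. Otherwise, choose $t_j$ within a factor $4$ of $\varepsilon^{r/(1+\alpha+\delta)}$. In both cases $\Sigma\ge c\,\varepsilon^\kappa$. ∎

## Appendix B. Distribution-free regression

### B.1 Proof of Lemma 7

Let $\mu=\int w$, which we may assume positive. The number $N$ of samples kept is binomial with parameters $(m,\mu)$. Given $N$, these samples are independent, with input law $w\rho_{\mathcal X}/\mu$ and unchanged conditional law. We have $\mathbb E(N+1)^{-1}\le(m\mu)^{-1}$ and $2\gamma\le1$. Jensen's inequality then gives
$$\mathbb E\int w\|\hat g-g^*\|^2\le\mu c_0^2\,\mathbb E(N+1)^{-2\gamma}\le\varepsilon_m^2\mu^{1-2\gamma}.$$
Markov's inequality and the trivial bound $\mu$ give Eq. (1). The function $\Psi_m$ is concave in $\mu$ as a minimum of concave functions. ∎

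### B.2 Proof of Theorem 8

By Lemma 7, Theorem 4 applies with $r=2$ and $s=1-2\gamma$. So one of the candidate depths achieves the stated bound. It remains to control validation. We follow the usual hold-out argument (see Boucheron et al., 2005), with a variance bound suited to general outputs.

**Variance bound.** Fix $z\in\mathcal Z$, $\xi\in\mathcal H$ and $t>0$. For $\|u\|\le t$, let $z'=D(\xi-u)$. Optimality of $z'$, and then of $D\xi$, gives
$$\langle\psi(z)-\psi(z'),u\rangle\le\langle\psi(z)-\psi(z'),\xi\rangle\le\langle\psi(z)-\psi(D\xi),\xi\rangle.$$
By (W2), $\langle\psi(z')-\psi(D\xi),u\rangle\le2c_\psi tW(\xi,t)$. Adding these bounds and taking the supremum over $u$,
$$\|\psi(z)-\psi(D\xi)\|\le2c_\psi W(\xi,t)+t^{-1}\langle\psi(z)-\psi(D\xi),\xi\rangle.$$
Let $Z_f=\ell(f(X),Y)-\ell(f^*(X),Y)$ and $b=2c_\psi c_\varphi$. Then $|Z_f|\le c_\varphi\|\psi(f(X))-\psi(f^*(X))\|\le b$, and so
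$$\mathbb EZ_f^2\le b^2c_\alpha t^\alpha+bc_\varphi\,\mathcal E(f)/t.$$

**Selection.** Condition on the $K\le2+\log_4n$ candidates. Let $\bar Z_f$ be the mean of $Z_f$ on the validation sample. For $0<\lambda\le1/b$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E\exp\big(n\lambda[\mathcal E(f)-\bar Z_f-\lambda\mathbb EZ_f^2]\big)\le1.$$
Hence the maximum of the bracket over the candidates has expectation at most $\log K/(n\lambda)$.

Take $\lambda=t/(2bc_\varphi)$ with $t\le2c_\varphi$, so that $\lambda\mathbb EZ_f^2\le c_\psi c_\alpha t^{1+\alpha}+\mathcal E(f)/2$. Since $\tilde f$ minimizes $\bar Z_f$, we have $\mathbb E\bar Z_{\tilde f}\le\min_f\mathcal E(f)$. Therefore
$$\mathbb E\,\mathcal E(\tilde f)\le2\min_f\mathcal E(f)+2c_\psi c_\alpha t^{1+\alpha}+\frac{4bc_\varphi\log K}{nt}.$$
With $t=c_\varphi(\log K/n)^{1/(2+\alpha)}$, the last two terms are $O\big((\log K/n)^{(1+\alpha)/(2+\alpha)}\big)$. This is $O(\varepsilon_n^\kappa)$, because $c_0\ge1$ and
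$$\gamma\kappa\le\frac{1+\alpha}{\gamma^{-1}+\alpha}<\frac{1+\alpha}{2+\alpha}.$$
Taking the expectation over the candidates ends the proof. ∎

## Appendix C. Kernel proofs

### C.1 Proof of Lemma 9

For $m=0$, return $0$. For $m\ge1$, let $Q(g)=\mathbb E\|g(X)\|^2-2\mathbb E\langle g(X),\varphi(Y)\rangle$, and let $\hat Q$ be its empirical version. Since $g^*\in\mathcal G_R$,
$$\|\hat g-g^*\|^2_{L^2(\nu)}=Q(\hat g)-Q(g^*)\le2\sup_{\mathcal G_R}|\hat Q-Q|.$$
Expanding the square,
$$Q(g)=\sum_{l,l'}\langle\Theta_l^*\Theta_{l'},\mathbb E\,\Phi_l\otimes\Phi_{l'}\rangle_{\rm HS}-2\sum_l\langle\Theta_l,\mathbb E\,\varphi(Y)\otimes\Phi_l\rangle_{\rm HS}.$$
So the supremum is at most $(R^2+2R)\Delta$, where $\Delta$ is the largest Hilbert–Schmidt distance between one of these $p^2+p$ expectations and its empirical version.

All the tensors have norm at most $1$. Each distance thus has mean at most $m^{-1/2}$, and changes by at most $2/m$ when one sample changes. By the bounded differences inequality, it is sub-Gaussian around its mean with variance proxy $1/m$. Hence $\mathbb E\Delta\le\big(1+\sqrt{2\log(p^2+p)}\big)/\sqrt m$. ∎

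### C.2 Proof of Theorem 11

For (i) and (ii), inputs are $x=(a,v,u)\in\{0,1\}\times[-1,1]\times\mathbb N$. The kernels are $aa'$, $vv'$ and $\mathbf 1_{u=u'}$. Functions in the model read $\theta_1a+\theta_2v+h(u)$, with penalty $|\theta_1|+|\theta_2|+\|h\|_2$.

**Proof of (i).** Let $t=n^{-1/(4+2\alpha)}$. With probability $1-t^\alpha$, set $(a,v)=(1,0)$. Otherwise, set $(a,v)=(0,\pm t)$ with a fair sign. Draw $u$ independently and uniformly in $\{1,\dots,n^3\}$, and take $g^*=(a+v)/2$. This distribution is in $\mathcal P_\alpha(1)$. The sampled values of $u$ are distinct with probability tending to one, and we work on this event.

Let $\mathbf a,\mathbf v,\mathbf y\in\mathbb R^n$ be the sample vectors, so that $\mathbf a\perp\mathbf v$. Take a minimizer for some $\lambda>0$, and put $\mathbf z=\mathbf y-\theta_1\mathbf a-\theta_2\mathbf v$. By optimality in $h$, the residual vector $\mathbf r$ is the projection of $\mathbf z$ onto the Euclidean ball of radius $\lambda$. In particular, $\mathbf r$ is a positive multiple of $\mathbf z$.

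If $\theta_2\ne0$, optimality in $\theta_2$ gives $\operatorname{sign}(\theta_2)\langle\mathbf v,\mathbf r\rangle=\lambda\ge\|\mathbf r\|$. Therefore
$$|\langle\mathbf v,\mathbf y\rangle|\ge\operatorname{sign}(\theta_2)\langle\mathbf v,\mathbf z\rangle\ge\|\mathbf z\|\ge\min_\theta\Big(\sum_{i:a_i=1}(Y_i-\theta)^2\Big)^{1/2}.$$
The two ends of this chain do not depend on $\lambda$. The variable $\langle\mathbf v,\mathbf y\rangle$ has mean $nt^{2+\alpha}/2=\sqrt n/2$ and variance at most $\sqrt n$. After division by $\sqrt n$, the left end tends to $1/2$ in probability, while the right end tends to $\sqrt3/2$.

So, with probability tending to one, $\theta_2=0$ for all $\lambda$. The classifier then ignores $v$. It errs on half of $\{a=0\}$, at a cost of $t^{1+\alpha}/2$.

**Proof of (ii).** We use Assouad's hypercube argument. Let $t=n^{-1/(4+\alpha)}$ and $k=\lfloor t^{-2}\rfloor\ge t^{-2}/2$. Put mass $t^\alpha/k$ on each point $(0,0,u)$ with $1\le u\le k$, and the remaining mass on $(1,0,0)$. For $\sigma\in\{\pm1\}^k$, extended by zero to other indices, take $g^*=a/2+t\sigma_u/2$. These distributions are in $\mathcal P_\alpha(1)$.

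The Kullback–Leibler divergence between signs of means $t/2$ and $-t/2$ is at most $t^2$. So two sample laws that differ in one $\sigma_u$ have divergence at most $nt^{2+\alpha}/k\le2$. Any test between two laws of divergence $d$ has average error at least $e^{-d}/4$ (Tsybakov, 2009, Lemma 2.6). Under a uniform $\sigma$, each of the $k$ signs is therefore missed with probability at least $e^{-2}/4$. Each miss costs $t^{1+\alpha}/k$, which gives the claim.

**Proof of (iii).** Let $\mathcal X=\{1,\dots,N\}$ carry the uniform law, and let $\eta=n^{-1/2}$. Draw the $\sigma_x$ independently, equal to $1$ and to $-1$ with probability $\eta/2$ each, and to $0$ otherwise. Use the kernels $1$, $\mathbf 1_{x=x'}$ and $\sigma_x\sigma_{x'}/R^2$. Then
$$\mathcal G_R=\operatorname{conv}\big(\mathcal G^0\cup\{\pm\sigma\}\big),\qquad\mathcal G^0=\{\theta+h:|\theta|+\|h\|_2\le R\}.$$
Take $g^*=1/4+\sigma/2$. Its penalty is at most $1/4+R/2\le R$, and $|g^*|\ge1/4$. So the distribution is in $\mathcal P_\alpha(R)$.

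For each convex $Q$, fix a minimizer $g_Q$ over $\mathcal G^0$. Fix also a subgradient $u_Q\in\partial Q(g_Q)$ that certifies its optimality, so that
$$\langle u_Q,g_Q\rangle=\min_{g\in\mathcal G^0}\langle u_Q,g\rangle\le-R\|u_Q\|_2.$$
If $|\langle u_Q,\sigma\rangle|\le R\|u_Q\|_2$, the same subgradient shows that $g_Q$ minimizes $Q$ over $\mathcal G_R$. Our solver returns $g_Q$ whenever it is such a minimizer, and any minimizer otherwise.

Consider the simulated run in which every query $Q$ is answered by $g_Q$. Its queries and its output depend only on the sample and on the internal randomness of the procedure. Condition on both, and suppose that the sample inputs are distinct.

The $\sigma_x$ remain independent. Unobserved coordinates keep their prior law. A coordinate observed with label $y$ has conditional mean $(y\eta/2)/(1+y/4)$, which is at most $\eta$ in absolute value. The conditional mean of $\sigma$ thus has Euclidean norm at most $\eta\sqrt n=1$. For each simulated query, Hoeffding's inequality gives
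$$\mathbb P\big(|\langle u_Q,\sigma\rangle|>R\|u_Q\|_2\big)\le2e^{-(R-1)^2/2}=\frac1{4T}.$$
So the real and simulated runs differ with conditional probability at most $1/4$.

At each unobserved point, the simulated output is wrong independently with probability at least $\eta/2$. Each error costs at least $1/(2N)$. Take $N$ large in terms of $n$. Then, with probability at least $3/4$, the inputs are distinct and the simulated output makes at least $N\eta/4$ errors.

The real output therefore has excess risk at least $\eta/8$ with probability at least $1/2$. The bound $\eta/16$ holds on average over $\sigma$, and hence for one realization. ∎
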